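# A Last-Step Regression Algorithm for Drift in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner facing a drifting target is compared with the best slowly moving sequence of linear functions. The last-step min-max algorithm LASER of Moroshko and Crammer measures movement in the Euclidean norm, and its regret carries a power of the dimension. We ask what becomes of the algorithm, and of this factor, in other norms. We show that the right factor is the cube root of a first Dirichlet eigenvalue $\Lambda$ of the dual unit ball. For every norm and every compact set of inputs, the min-max regret with labels in $[-1,1]$ and average squared drift $\nu$ is $T\min\{1,(\Lambda\nu)^{1/3}\}$ up to absolute constants, once this quantity exceeds a constant times $d\log T$. The rate is attained by a last-step predictor averaged over a random linear tilt of the last weight-vector. For quadratic penalties this predictor is exactly LASER.

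## 1 Introduction

In online regression a learner repeatedly sees an input, predicts a real label, and pays the squared error. When the relation between inputs and labels changes over time, the natural benchmark is a sequence of linear functions that moves slowly. This requires a way to measure movement.

Moroshko and Crammer [1] use the sum $V$ of squared Euclidean distances between consecutive weight-vectors. Their algorithm, LASER, makes the prediction that would be min-max optimal if the current round were the last. The drift term of their regret bound is of order $d^{2/3}T^{2/3}V^{1/3}$. They note that the Bregman-projection algorithms of Herbster and Warmuth [2] depend more mildly on $d$, but multiply the comparator's loss by a factor above one.

The Euclidean norm is not always the appropriate one. In a rating system the weights form a matrix, and a change of fashion is a low-rank update, which is naturally measured in the nuclear norm. Elsewhere only a few features change at a time, which suggests the $\ell_1$ norm. We therefore ask: *is there a last-step algorithm for drift in an arbitrary norm, and what takes the place of the dimension in its regret?*

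Simply replacing the penalty in LASER can give the wrong rate, even in one dimension. We repair it by adding a random linear term in the last weight-vector and averaging. Each round then costs a constant times the Fisher information of the random term in the direction of the input. Minimizing this cost is an eigenvalue problem on the dual unit ball, whose value we call $\Lambda$. For labels in $[-Y,Y]$ and drift $V\le T\nu$, we prove that the min-max regret is

$$T\min\big\{Y^2,\ (Y^4\Lambda\nu)^{1/3}\big\}$$

up to absolute constants, whenever this expression is at least $256\,Y^2d\ln(T+1)$.

The sharpest earlier result we know, by Li et al. [3], treats the Euclidean norm on a bounded domain and is tight up to logarithmic factors. For regression, our result covers all norms, needs no bounded domain, and loses no logarithm. With inputs in the Euclidean unit ball, the factor $\Lambda^{1/3}$ is of order $d^{1/3}$ for Euclidean drift, a constant for $\ell_1$ drift, and of order $n^{1/3}$ for nuclear-norm drift of $n\times n$ matrices.

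## 2 Problem Setting

On round $t$ the learner sees $x_t\in\mathcal X$, predicts $\hat y_t\in\mathbb R$, and then sees $y_t$. Here $\mathcal X\subset\mathbb R^d$ is a known compact set that contains a nonzero vector. Inputs and labels may be chosen adaptively. The regret against $u_1,\dots,u_T\in\mathbb R^d$ is $L_T(\mathrm{alg})-L_T(\{u_t\})$, where

$$L_T(\mathrm{alg})=\sum_{t=1}^T(y_t-\hat y_t)^2,\qquad L_T(\{u_t\})=\sum_{t=1}^T(y_t-x_t^\top u_t)^2 .$$

Fix a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and dual unit ball $B_*$. We write $|\cdot|$ for the Euclidean norm. With $u_0=0$, the total drift and the path length are

$$V=\sum_{t=1}^T\|u_t-u_{t-1}\|^2,\qquad P=\sum_{t=1}^T\|u_t-u_{t-1}\| .$$

Let $R_T^*(\nu)$ be the min-max regret against sequences with $V\le T\nu$, for labels in $[-Y,Y]$. Observe that

$$\max_t\|u_t-u_{t-1}\|\le\sqrt\nu\quad\Longrightarrow\quad V\le T\nu\quad\Longrightarrow\quad P\le T\sqrt\nu. \tag{1}$$

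We prove the upper bound for the largest of these three classes and the lower bound for the smallest.

An *amplitude* is a function $\psi\ge0$ in the Sobolev space $H^1(\mathbb R^d)$ with $\int\psi^2=1$. We write $\zeta$ for a random vector with density $\psi^2$, put $\partial_x=x^\top\nabla$, and define

$$\mathcal E_\psi(x)=\int(\partial_x\psi)^2,\qquad 
\Lambda=\inf\Big\{\max_{x\in\mathcal X}\mathcal E_\psi(x)\ :\ \psi\text{ is an amplitude vanishing outside }B_*\Big\}. \tag{2}$$

The quantity $4\mathcal E_\psi(x)$ is the Fisher information of $\psi^2$ along $x$, and it is convex in $\psi^2$. So we may restrict (2) to even amplitudes. By the minimax theorem, $\Lambda$ is also the first Dirichlet eigenvalue of $-\operatorname{div}(M\nabla)$ on $B_*$, maximized over $M\in\operatorname{conv}\{xx^\top:x\in\mathcal X\}$. The proofs use only (2).

## 3 Algorithm

Let $\phi_1,\phi_2,\dots:\mathbb R^d\to[0,\infty)$ be convex penalties with $\phi_s(0)=0$, and let

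$$Q_t(u_1,\dots,u_t)=\sum_{s=1}^t\phi_s(u_s-u_{s-1})+\sum_{s=1}^t(y_s-x_s^\top u_s)^2 .$$

LASER uses $\phi_1=b|\cdot|^2$ and $\phi_s=c|\cdot|^2$ for $s\ge2$. Write $q(y)$ for $\inf Q_t$ when the current label is $y$. Since $y^2-q(y)$ is convex, the worst label is $\pm Y$, and the last-step min-max predictor is

$$\arg\min_{\hat y}\max_{|y|\le Y}\big[(y-\hat y)^2-q(y)\big]=\operatorname{clip}\Big(\frac{q(-Y)-q(Y)}{4Y},\,Y\Big), \tag{3}$$

where $\operatorname{clip}(\cdot,Y)$ is the projection onto $[-Y,Y]$. With a norm as the penalty, this predictor misses the rate $T^{1/3}P^{2/3}$.

**Proposition 1.** *Let $d=1$, $x_t=1$, $Y=1$ and $T=m^4P$, for integers $m\ge2$ and $P\ge1$. For every $\lambda\ge1$, the predictor (3) with $\phi_s=2\lambda|\cdot|$ has worst-case regret at least $\sqrt{TP}/36$ against sequences of path length at most $P$.*

App. A.1 contains the proof. The adversary there keeps the data at a point where the minimizer is about to make a new jump. To hide such points, we tilt the objective. With $y$ again the current label, define

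$$G_t(z,y)=\inf_{u_1,\dots,u_t}\big[Q_t-2z^\top u_t\big],\qquad G_t(z)=G_t(z,y_t),\qquad G_0=0 .$$

Let $\phi_s^\circ(z)=\sup_v[2z^\top v-\phi_s(v)]$, and call $z$ *admissible* if all $\phi_s^\circ(z)$ are finite. Writing $u_t$ as the sum of its increments, and comparing with the zero sequence, gives

$$-\sum_{s\le t}\phi_s^\circ(z)\le G_t(z,y)\le y^2+\sum_{s<t}y_s^2 . \tag{4}$$

We split the minimization according to the value $a=x_t^\top u_t$:

$$G_t(z,y)=\inf_a\big[k_t(z,a)+(y-a)^2\big], \tag{5}$$

$$k_t(z,a)=\inf\big\{Q_{t-1}+\phi_t(u_t-u_{t-1})-2z^\top u_t\ :\ x_t^\top u_t=a\big\}.$$

**Lemma 2.** *For admissible $z$, the infimum in (5) is attained at a unique point $A_t(z,y)$. Moreover:*

1. *The map $y\mapsto A_t(z,y)$ is nondecreasing and 1-Lipschitz, and $\frac{\partial}{\partial y}G_t(z,y)=2\big(y-A_t(z,y)\big)$.*
2. *The point $A_t(z+yx_t,0)$ is also well defined, and equals $A_t(z,y)$.*
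3. $G_t(z,0)\ge G_{t-1}(z)-\phi_t^\circ(z)+A_t(z,0)^2$.

*Proof.* Minimizing over the last increment shows that $\inf_ak_t(z,a)=G_{t-1}(z)-\phi_t^\circ(z)$, which is finite. If $x_t=0$, then $A_t=0$ and all claims follow. Otherwise $k_t(z,\cdot)$ is a finite convex function, (5) is its Moreau envelope, and $A_t(z,\cdot)$ is the associated proximal map. Uniqueness and part 1 are standard properties of these objects. Part 2 follows from $k_t(z+yx_t,a)=k_t(z,a)-2ya$. For part 3, set $y=0$ in (5) and bound $k_t$ below by its infimum. ∎

Now fix an amplitude $\psi$ such that

$$\mathbb E\zeta=0\qquad\text{and}\qquad\mathbb E\phi_s^\circ(\zeta)<\infty\ \text{ for all }s. \tag{6}$$

By (4) and Lemma 2(3), $G_t(\zeta,y)$ is integrable and $A_t(\zeta,0)$ is square integrable. We replace $q(y)$ in (3) by $\mathbb EG_t(\zeta,y)$. By Lemma 2(1), the min-max prediction becomes the clipped average of $\mathbb EA_t(\zeta,y)$ over $y\in[-Y,Y]$. To avoid needing $Y$, we use the value at the midpoint:

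$$\hat y_t=\mathbb EA_t(\zeta,0). \tag{7}$$

We call this algorithm *tilted LASER*, or T-LASER (Fig. 1).

> **Parameters:** penalties $\phi_s$ and an amplitude $\psi$ satisfying (6).
>
> **For** $t=1,\dots,T$:
> - Observe $x_t$ and give it the provisional label $0$.
> - For a tilt $z$, minimize $Q_t-2z^\top u_t$, and let $A_t(z,0)$ be the resulting value of $x_t^\top u_t$.
> - Predict the mean of $A_t(\zeta,0)$ over $\zeta\sim\psi^2$.
> - Observe $y_t$ and replace the provisional label by it.
>
> *Figure 1: T-LASER.*

For the quadratic penalties of [1], $A_t(z,0)$ is affine in $z$, so (7) equals $A_t(0,0)$. This is the forward form of LASER given in [1, Sec. 3]. In that case T-LASER is LASER for every choice of $\psi$.

## 4 Analysis

We first show that the averaged prediction responds strongly to the current label only if it has large variance under the tilt. Let

$$\sigma_t^2=\operatorname{Var}A_t(\zeta,0),\qquad m_t(y)=\mathbb EA_t(\zeta,y)-\hat y_t .$$

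**Lemma 3.** *For all $y\in\mathbb R$,*

$$|m_t(y)|\le4|y|\,\sigma_t\sqrt{\mathcal E_\psi(x_t)}+|y|^3\,\mathcal E_\psi(x_t).$$

*Proof.* Drop the index $t$, and put $\mathcal E=\mathcal E_\psi(x)$, $F(z)=A(z,0)-\hat y$ and $\psi_y=\psi(\cdot-yx)$.

By Lemma 2(1), the difference $A(\zeta,y)-A(\zeta,0)$ lies between $0$ and $y$. Its second moment is therefore at most $|y\,m(y)|$. By Lemma 2(2) and the triangle inequality,

$$\|F\psi\|_{L^2}=\sigma,\qquad\|F\psi_y\|_{L^2}=\big(\mathbb E(A(\zeta,y)-\hat y)^2\big)^{1/2}\le\sigma+\sqrt{|y\,m(y)|}.$$

Lemma 2(2) also gives

$$m(y)=\int F\,(\psi_y^2-\psi^2)=\int(\psi_y-\psi)\,F\,(\psi_y+\psi).$$

Since $\|\psi_y-\psi\|_{L^2}\le|y|\sqrt{\mathcal E}$, the Cauchy–Schwarz inequality yields

$$|m(y)|\le|y|\sqrt{\mathcal E}\Big(2\sigma+\sqrt{|y\,m(y)|}\Big)\le2|y|\sigma\sqrt{\mathcal E}+\tfrac12|y|^3\mathcal E+\tfrac12|m(y)| .$$

Rearranging proves the claim. ∎

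The variance term is paid for by the curvature of the squared loss.

**Theorem 4.** *Under (6), for all real labels and all $u_1,\dots,u_T$,*

$$L_T(\text{T-LASER})+\frac12\sum_{t=1}^T\sigma_t^2\ \le\ Q_T(u_1,\dots,u_T)+\sum_{t=1}^T\mathbb E\phi_t^\circ(\zeta)+9\sum_{t=1}^Ty_t^4\,\mathcal E_\psi(x_t).$$

*Proof.* Let $W_t=\mathbb EG_t(\zeta)$. Integrating the derivative in Lemma 2(1) from $0$ to $y_t$ gives

$$W_t=\mathbb EG_t(\zeta,0)+y_t^2-2y_t\hat y_t-2\int_0^{y_t}m_t(y)\,dy .$$

By Lemma 2(3), $\mathbb EG_t(\zeta,0)\ge W_{t-1}-\mathbb E\phi_t^\circ(\zeta)+\hat y_t^2+\sigma_t^2$. Hence

$$(y_t-\hat y_t)^2+\sigma_t^2\le W_t-W_{t-1}+\mathbb E\phi_t^\circ(\zeta)+2\int_0^{y_t}m_t(y)\,dy .$$

By Lemma 3, the last term is at most

$$4y_t^2\sigma_t\sqrt{\mathcal E_\psi(x_t)}+\tfrac12y_t^4\,\mathcal E_\psi(x_t)\le\tfrac12\sigma_t^2+9y_t^4\,\mathcal E_\psi(x_t).$$

Sum over $t$. Finally, $W_0=0$, and $W_T\le Q_T(u_1,\dots,u_T)$ because $\mathbb E\zeta=0$. ∎

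We now specialize to the norm. Take an even amplitude $\psi_0$ that vanishes outside $B_*$ and has $\max_{\mathcal X}\mathcal E_{\psi_0}\le\frac{10}9\Lambda$. One exists because $\Lambda>0$, by Lemma 6(1) below.

**Corollary 5.** *Run T-LASER with $\phi_s=2\lambda\|\cdot\|$ and $\psi(z)=\lambda^{-d/2}\psi_0(z/\lambda)$. Then every sequence of path length at most $P$ satisfies*

$$L_T(\text{T-LASER})-L_T(\{u_t\})\le2\lambda P+\frac{10\Lambda}{\lambda^2}\sum_{t=1}^Ty_t^4 . \tag{8}$$

*If $|y_t|\le Y$ and $\lambda=(10Y^4\Lambda T/P)^{1/3}$, the regret is at most $7\,(Y^4\Lambda)^{1/3}\,T^{1/3}P^{2/3}$.*

*Proof.* We have $\zeta\in\lambda B_*$, where $\phi_s^\circ=0$, and $\mathcal E_\psi=\mathcal E_{\psi_0}/\lambda^2$. Apply Theorem 4 and use $3\cdot10^{1/3}<7$. ∎

We add three remarks. First, the mean in (7) need not be computed. Averaging over two fresh independent tilts adds $\sigma_t^2/2$ to the expected loss, provided $y_t$ does not depend on these tilts. Theorem 4 already includes this term. So the same bounds hold in expectation with two convex programs per round.

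Second, the drift need not be known. For labels and predictions in $[-Y,Y]$, the Aggregating Algorithm [4] loses at most $2Y^2\ln(1/\pi_j)$ more than an expert of prior weight $\pi_j$. Apply it to clipped copies of T-LASER with $\lambda_j=2^{-j}Y\sqrt{\Lambda T}$ and $\pi_j=2^{-j-1}$, for $j\ge0$. With $S=P\sqrt{\Lambda T}/Y$, (8) bounds the regret by $Y^2(2S\,2^{-j}+12\cdot4^j)$ for every $j$. Taking the largest $j$ with $2^j\le\max\{1,S^{1/3}\}$ gives

$$16\,(Y^4\Lambda TP^2)^{1/3}+12Y^2$$

for all comparator sequences at once.

Third, Theorem 4 applies to LASER itself. If $|x_t|\le X$ and $\zeta\sim N(0,s^2I)$, its last two sums total at most $s^2d(1/b+T/c)+9Y^4X^2T/(4s^2)$. For the best $s$ this is $3Y^2X\sqrt{dT(1/b+T/c)}$. The term linear in $T$ thus has the factor $\sqrt d$, where the analysis of [1] has $d$.

## 5 A Matching Lower Bound

The adversary will use independent inputs and pure noise as labels. We show that a large eigenvalue prevents the random walk $\sum_sy_sx_s$ from staying small in the dual norm. We then show that this lets a slowly moving comparator fit the noise.

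The first two lemmas relax definition (2). Their proofs are in App. A.2 and A.3. The first replaces the support condition by a moment.

**Lemma 6.** *For every amplitude $\psi$ with $\mathbb E\|\zeta\|_*<\infty$:*

1. $|v^\top x|\le4\,\mathbb E|v^\top\zeta|\,\sqrt{\mathcal E_\psi(x)}$ *for all $v,x\in\mathbb R^d$.*
2. $\sqrt\Lambda\le11\,\mathbb E\|\zeta\|_*\,\max_{x\in\mathcal X}\sqrt{\mathcal E_\psi(x)}$.

The second replaces derivatives by steps of unit size. For a probability density $p$ and $g\sim N(0,1)$, let

$$\mathcal H_p(x)=\mathbb E_g\big\|\sqrt{p(\cdot-gx)}-\sqrt p\,\big\|_{L^2}^2,\qquad r(p)=\int\|z\|_*\,p(z)\,dz .$$

**Lemma 7.** *If $r(p)<\infty$ and $\max_{\mathcal X}\mathcal H_p\le\varepsilon^2$ with $0\le\varepsilon\le1/8$, then $\sqrt\Lambda\le162\,r(p)\,\varepsilon$.*

Given inputs $x_1,\dots,x_T$, define a seminorm on label vectors $y\in\mathbb R^T$ by

$$N(y)=\sum_{t=1}^T\Big\|\sum_{s=t}^Ty_sx_s\Big\|_* .$$

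Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^T$, independent of the inputs.

**Lemma 8.** *Let $\delta>0$ satisfy $\rho:=(\Lambda\delta^2)^{1/3}\le1$. There is a distribution $\mu$ on $\mathcal X$ such that, for inputs drawn independently from $\mu$,*

$$\mathbb E\,e^{-\delta N(\mathbf g)}\le(T+1)^d\,e^{-\rho T/128}.$$

*Proof.* Every density $p$ with $r(p)<\infty$ satisfies $\max_{\mathcal X}\mathcal H_p+\delta r(p)\ge\rho/64$. Otherwise Lemma 7 with $\varepsilon=\sqrt\rho/8$ would give $\rho^{3/2}=\delta\sqrt\Lambda\le\frac{162}{512}\rho^{3/2}$.

The function $\mathcal H_p(x)$ is continuous in $x$. It is convex in $p$, by joint convexity of the squared Hellinger distance. The distributions on $\mathcal X$ form a weakly compact convex set, so the Kneser–Fan minimax theorem provides $\mu$ with

$$\int\mathcal H_p\,d\mu+\delta r(p)\ge\rho/64\qquad\text{for all such }p. \tag{9}$$

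On $L^2(\mathbb R^d)$ let $\Pi f(z)=\mathbb Ef(z+gx)$, where $x\sim\mu$. Put $\omega(z)=e^{-\delta\|z\|_*/2}$ and $Kf=\omega\,\Pi(\omega f)$. The operator $K$ is self-adjoint and preserves positivity, so its norm is the supremum of its Rayleigh quotient over $f\ge0$.

Scale such an $f$ so that $p=(\omega f)^2$ is a density. Then $\langle f,Kf\rangle=1-\frac12\int\mathcal H_p\,d\mu$. By Jensen's inequality, $\|f\|_{L^2}^2=\int e^{\delta\|z\|_*}p\ge e^{\delta r(p)}$. With (9), this gives $\|K\|\le e^{-\rho/128}$.

Let $S_0=0,S_1,\dots,S_T$ be the random walk with steps distributed as $gx$. Then $N(\mathbf g)$ has the law of $\sum_t\|S_t\|_*$. By the triangle inequality,

$$\mathbb Ee^{-\delta N(\mathbf g)}\int e^{-\delta(T+1)\|z\|_*}dz\le\int\mathbb E\,e^{-\delta\sum_{t=0}^T\|z+S_t\|_*}dz=\langle\omega,K^T\omega\rangle\le e^{-\rho T/128}\int e^{-\delta\|z\|_*}dz .$$

The last integral is $(T+1)^d$ times the first. ∎

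For fixed inputs, let $\mathcal F\subset\mathbb R^T$ be the set of prediction vectors $(x_t^\top u_t)_{t\le T}$ of sequences whose steps have norm at most $1$. It is compact, convex and symmetric, and its support function is $N$. The best comparator with steps at most $\delta$ has loss $|y|^2-\Gamma_\delta(y)$, where

$$\Gamma_\delta(y)=\max_{f\in\delta\mathcal F}\big[2y^\top f-|f|^2\big].$$

This gain is convex in $y$ and nondecreasing in $\delta$.

**Lemma 9.** *For fixed inputs and every $\delta>0$,*

$$-\ln\mathbb Ee^{-\delta N(\mathbf g)}\le\frac12\sum_{j\ge1}\mathbb E\,\Gamma_{2^{-j/2}\delta}(\mathbf g).$$

*Proof.* Denote the left side by $\Theta(\delta)$, and let $\eta=\delta/\sqrt2$. Write $\mathbf g=(\mathbf g'+\mathbf g'')/\sqrt2$ with independent standard Gaussian vectors $\mathbf g',\mathbf g''$.

Let $f$ be the Euclidean projection of $\mathbf g'$ onto $\eta\mathcal F$. Its optimality condition is $\eta N(\mathbf g'-f)=(\mathbf g'-f)^\top f$. Therefore

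$$\Gamma_\eta(\mathbf g')=|f|^2+2\eta N(\mathbf g'-f).$$

Condition on $\mathbf g'$. Since $N$ is even, a change of variables gives

$$\mathbb E_{\mathbf g''}e^{-\eta N(\mathbf g''+f)}=e^{-|f|^2/2}\,\mathbb E_{\mathbf g''}\big[e^{-\eta N(\mathbf g'')}\cosh(f^\top\mathbf g'')\big]\ge e^{-|f|^2/2-\Theta(\eta)} .$$

Also $\delta N(\mathbf g)\le\eta N(\mathbf g'-f)+\eta N(\mathbf g''+f)$. Together these give $e^{-\Theta(\delta)}\ge e^{-\Theta(\eta)}\,\mathbb Ee^{-\Gamma_\eta(\mathbf g')/2}$. By Jensen's inequality,

$$\Theta(\delta)\le\Theta(\eta)+\tfrac12\mathbb E\Gamma_\eta(\mathbf g).$$

Iterate, and use $\Theta(s)\to0$ as $s\to0$. ∎

We can now prove the main result.

**Theorem 10.** *There is an absolute constant $c_0>0$ with the following property. Take any dimension, norm and input set, any $Y,\nu>0$, and let*

$$\rho=\min\big\{1,(\Lambda\nu/Y^2)^{1/3}\big\}.$$

*If $\rho T\ge256\,d\ln(T+1)$, then*

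$$c_0\,Y^2\rho\,T\ \le\ R_T^*(\nu)\ \le\ 7\,Y^2\rho\,T .$$

*The upper bound holds for every $T$. Both bounds hold for each of the three classes in (1), and the lower bound also applies to randomized learners.*

*Proof.* For the upper bound, use Corollary 5 with $P=T\sqrt\nu$ if $\rho<1$, and predict $0$ if $\rho=1$.

For the lower bound, put $\delta=\sqrt{\rho^3/\Lambda}\le\sqrt\nu/Y$, and draw the inputs as in Lemma 8. Let $\xi$ be a vector of i.i.d. mean-zero labels with finite fourth moment, independent of the inputs. Every learner has expected loss at least $\mathbb E|\xi|^2$. So its expected regret against sequences with steps at most $s$ is at least $\mathbb E\Gamma_s(\xi)$. Applying this to T-LASER, and optimizing $\lambda$ in the expectation of (8), gives

$$\mathbb E\Gamma_s(\xi)\le7T\big(\mathbb E\xi_1^4\,\Lambda s^2\big)^{1/3}. \tag{10}$$

*Gaussian labels.* Average Lemma 9 over the inputs, and apply Jensen's inequality and Lemma 8:

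$$\frac12\sum_{j\ge1}\mathbb E\Gamma_{2^{-j/2}\delta}(\mathbf g)\ge\frac{\rho T}{128}-d\ln(T+1)\ge\frac{\rho T}{256}.$$

By (10), the $j$th expectation is at most $7\cdot3^{1/3}\,2^{-j/3}\rho T$. So there is an absolute constant $J$ for which the terms with $j>J$ contribute at most $\rho T/512$ to the left side. Each of the other expectations is at most $\mathbb E\Gamma_\delta(\mathbf g)$. Hence

$$\mathbb E\Gamma_\delta(\mathbf g)\ge\frac{\rho T}{256J}.$$

*Bounded labels.* Put $\xi_t'=2g_t\mathbf 1\{|g_t|\le\tau\}$ and $\xi_t''=2g_t\mathbf 1\{|g_t|>\tau\}$. Choose an absolute constant $\tau\ge1$ so large that $7(\mathbb E(\xi_1'')^4)^{1/3}\le1/(256J)$. Since $\mathbf g=(\xi'+\xi'')/2$, convexity and (10) give

$$\mathbb E\Gamma_\delta(\xi')\ge2\,\mathbb E\Gamma_\delta(\mathbf g)-\mathbb E\Gamma_\delta(\xi'')\ge\frac{\rho T}{256J}.$$

Multiply the labels $\xi'$ and the comparators by $Y/(2\tau)$. The labels now lie in $[-Y,Y]$, and the steps have norm at most $\sqrt\nu$. The expected regret of every learner is at least $Y^2\rho T/(1024J\tau^2)$. ∎

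## 6 Examples

Lemma 6 makes $\Lambda$ easy to estimate. Write $\mathbf 1$ for the all-ones vector.

**Corollary 11.** *In parts 1 and 2, suppose that $\mathcal X$ lies in the Euclidean unit ball and contains the standard basis.*

1. *If the norm is invariant under sign changes of the coordinates, then $\frac14\|\mathbf 1\|_*\le\sqrt\Lambda\le\frac\pi2\|\mathbf 1\|_*$. In particular, $\Lambda$ is of order $d^{2-2/p}$ for $\ell_p$ drift, $1\le p\le\infty$.*
2. *For the nuclear norm on $m\times n$ matrices with $m\le n$, we have $\frac14\sqrt n\le\sqrt\Lambda\le11\sqrt n$.*
3. *For every norm, if $\mathcal X=B_*$ then $\Lambda\ge d/4$.*

*Proof.* Let $\psi$ be an amplitude vanishing outside $B_*$, and let $e=\max_{\mathcal X}\mathcal E_\psi$. In parts 1 and 2, Lemma 6(1) gives $\mathbb E|\zeta_i|\ge1/(4\sqrt e)$ for each coordinate $i$.

(1) By sign invariance and convexity, $1\ge\mathbb E\|\zeta\|_*\ge\|(\mathbb E|\zeta_i|)_i\|_*\ge\|\mathbf 1\|_*/(4\sqrt e)$. Conversely, $B_*$ contains the cube $[-\ell,\ell]^d$ with $\ell=1/\|\mathbf 1\|_*$. The amplitude proportional to $\prod_i\cos(\pi z_i/2\ell)$ on this cube has $\mathcal E(x)=\pi^2|x|^2/(4\ell^2)$.

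(2) The dual norm is the operator norm, which is at least the Euclidean length of the first row. So $1\ge\sqrt n/(4\sqrt e)$. Conversely, apply Lemma 6(2) to a standard Gaussian matrix. It has $\mathcal E(x)=|x|^2/4$ and expected operator norm at most $\sqrt m+\sqrt n$.

(3) Applying one invertible linear map to both $\mathcal X$ and $B_*$ leaves $\Lambda$ unchanged. By John's theorem we may then assume that $B_*$ lies in the Euclidean unit ball and that $I/d\in\operatorname{conv}\{xx^\top:x\in B_*\}$. Thus $\int|\nabla\psi|^2\le de$. Integration by parts gives $d=-2\int\psi\,z^\top\nabla\psi\le2\sqrt{de}$. ∎

Part 2 covers the rating example, where each input selects one matrix entry. The regret scales with the cube root of the longer side of the matrix, whereas the Euclidean bound scales with the cube root of the number of entries.

Part 3 limits what a change of norm can achieve. When the inputs fill the dual ball, the factor $d^{1/3}$ cannot be avoided. This includes $\ell_1$ drift with $\ell_\infty$ inputs, the geometry in which multiplicative updates pay only $\log d$ against a fixed comparator of bounded norm.

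## 7 Related Work

The last-step approach is due to Forster [5] and to Takimoto and Warmuth [6]. The provisional label $0$ is the forward rule of Vovk [4] and of Azoury and Warmuth [7]. The objective $Q_t$ with quadratic penalties, and its minimization one round at a time, come from [1]. Koolen et al. [8] solved the full min-max game with a quadratic drift penalty for time series without inputs.

Baby and Wang established the rate $T^{1/3}P^{2/3}$, up to logarithms, for forecasting [9] and for exp-concave losses [10]. With Euclidean path length, the dimension factor was reduced to $d$ by Zhang et al. [11], to $d^{2/3}$ by Wang et al. [12], and to $d^{1/3}$ by Li et al. [3]. The last of these has a factor $\log^{4/3}T$ in the drift term, and a lower bound that matches up to logarithms. These results cover general exp-concave losses on bounded domains, and [3] uses a proper learner. Ours concerns the squared loss and, like LASER, is improper. Jacobsen and Cutkosky [13] treat unbounded comparators by discounting, with a square-root dependence on a different measure of variability.

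Averaging the conjugate of a work function over the dual ball is the idea behind Sellke's functional Steiner point for convex body chasing [14], and our potential $W_t$ is a weighted version of it. Smoothing by random linear terms is the basis of follow-the-perturbed-leader [15, 16]. What we add is the choice of weights by Fisher information, together with Lemma 3, which charges instability to the variance saved by averaging.

Lower bounds from fitting noise are the offset complexities of Rakhlin and Sridharan [17]. Lemma 8 is a discrete Feynman–Kac argument. Lemma 9 uses the classical Gaussian shift inequality, in the spirit of the link between small-ball probabilities and entropy found by Kuelbs and Li [18]. Densities of least Fisher information, including the squared cosine, appear in the estimation of a bounded normal mean [19]. Naor [20] relates the Dirichlet eigenvalue of a unit ball to random partitions of the normed space. We know of no earlier connection between this eigenvalue and regret under drift.

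## 8 Summary and Conclusions

We extended LASER to arbitrary convex drift penalties by averaging over a tilt of the last weight-vector. In every norm, the resulting algorithm is min-max optimal up to an absolute constant once the regret exceeds a constant times $Y^2d\log T$. In this range the norm and the inputs affect the regret only through $\Lambda$, and independent inputs are, up to a constant, as hard as adaptive ones.

Several questions remain. Theorem 10 gives no lower bound for shorter horizons, and its constant $c_0$ is very small. The convex programs grow with $t$, whereas LASER keeps a state of fixed size. Finally, we have explicit near-optimal amplitudes for the norms in Corollary 11(1) and (2), but no efficient method for finding one in a general norm.

## A Proofs

### A.1 Proof of Proposition 1

Summation by parts gives

$$Q_t=\sum_{s\le t}y_s^2+\sum_{s\le t}u_s^2+2\sum_{r\le t}\Big(\lambda|u_r-u_{r-1}|-(u_r-u_{r-1})\sum_{s=r}^ty_s\Big).$$

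So $\inf Q_t\le\sum_sy_s^2$, with equality when all suffix sums of the labels lie in $[-\lambda,\lambda]$. If the last $\ell$ labels sum to $\pm(\lambda+1)$, a single jump of size $1/\ell$ shows that $\inf Q_t\le\sum_sy_s^2-1/\ell$. Note also that $\sqrt{TP}=T/m^2$.

Suppose $\lambda\le m^2$, and let $n=\lceil\lambda\rceil$. Form a block of $3n$ labels: first $\lambda-n+1$, then $n-1$ ones, then $n$ pairs $(-1,+1)$. Repeat this block with alternating signs. The partial sums stay in $[0,\lambda]$, even if the current label is replaced by its sign. By (3), $\hat y_ty_t\le0$, so each round costs at least $y_t^2$.

On the first round of each pair, the opposite label would create a suffix of length at most $3n$ with sum $\pm(\lambda+1)$. Hence $|\hat y_t|\ge1/(12n)$, and the loss is at least $1+1/(6n)$. The regret against the zero sequence is therefore at least $\lfloor T/(3n)\rfloor/6\ge T/(36m^2)$.

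Suppose instead that $\lambda>m^2$. Use labels $\pm1/(2m)$ that change sign every $m^3$ rounds. With a current label of $\pm1$, all suffix sums have absolute value at most $m^2/2+1\le\lambda$. So every prediction is $0$. The sequence $u_t=y_t$ has zero loss and path length at most $P$, and the regret is $T/(4m^2)$. ∎

### A.2 Proof of Lemma 6

Write $\mathcal E=\mathcal E_\psi(x)$.

(1) We may assume $v^\top x\ne0$. For $b>0$, integration by parts gives

$$|v^\top x|\,\Pr\big(|v^\top\zeta|<b\big)=\Big|2\int\operatorname{clip}(v^\top z,b)\,\psi\,\partial_x\psi\Big|\le2b\sqrt{\mathcal E}.$$

With $b_0=|v^\top x|/(2\sqrt{\mathcal E})$, we obtain $\mathbb E|v^\top\zeta|\ge\int_0^{b_0}(1-b/b_0)\,db=b_0/2$.

(2) Let $r=\mathbb E\|\zeta\|_*$. Maximizing part 1 over $\|v\|\le1$ gives $\|x\|_*\le4r\sqrt{\mathcal E}$. Put $\chi(z)=\max\{0,3r-\|z\|_*\}$. Then

$$\|\chi\psi\|_{L^2}\ge\mathbb E\chi(\zeta)\ge2r,\qquad\|\partial_x(\chi\psi)\|_{L^2}\le3r\sqrt{\mathcal E}+\|x\|_*\le7r\sqrt{\mathcal E}.$$

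Normalize $\chi\psi$ and contract its support by the factor $3r$. The result is an amplitude $\tilde\psi$ that vanishes outside $B_*$ and has $\sqrt{\mathcal E_{\tilde\psi}(x)}\le10.5\,r\sqrt{\mathcal E_\psi(x)}$ for every $x$. ∎

### A.3 Proof of Lemma 7

We use the following result of Bobkov, Chistyakov and Götze [21]. If three independent real random variables have densities of total variation $v_1,v_2,v_3$, then their sum has Fisher information at most $\frac12(v_1v_2+v_1v_3+v_2v_3)$.

*Step 1: $p$ is close to a density that is smooth along $x$.* Fix $x\in\mathcal X$ and let $\bar p=\mathbb E_g\,p(\cdot-gx)$. Differentiating the Gaussian density gives

$$\partial_x\bar p=-\mathbb E_g\big[g\,\big(p(\cdot-gx)-p\big)\big].$$

Any two densities satisfy $\|p'-p\|_{L^1}\le2\|\sqrt{p'}-\sqrt p\|_{L^2}$. By the Cauchy–Schwarz inequality in $g$,

$$\|p-\bar p\|_{L^1}\le2\varepsilon,\qquad\|\partial_x\bar p\|_{L^1}\le2\varepsilon .$$

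*Step 2: one density that is smooth along every input.* Let $q_0$ be the standard Gaussian density. Let $\tilde q_k(z)=2^dq_k(2z)$ and $q_{k+1}=p*\tilde q_k$. Each $q_k$ is a Gaussian convolution, so $\sqrt{q_k}$ and $\sqrt{q_k*q_k*q_k}$ are amplitudes. Put $a_k=\max_{x\in\mathcal X}\|\partial_xq_k\|_{L^1}$. For each $x$,

$$\partial_xq_{k+1}=(\partial_x\bar p)*\tilde q_k+(p-\bar p)*\partial_x\tilde q_k .$$

Hence $a_{k+1}\le2\varepsilon+4\varepsilon a_k\le2\varepsilon+a_k/2$. Also $r(q_{k+1})\le r(p)+r(q_k)/2$. It follows that

$$\limsup_ka_k\le4\varepsilon,\qquad\limsup_kr(q_k)\le2r(p).$$

*Step 3: from total variation to Fisher information.* Fix a nonzero $x\in\mathcal X$, and use linear coordinates in which $x$ is the first basis vector. Take three independent vectors with density $q_k$, and condition on all their coordinates except the first.

The three conditional densities have total variations $v_1,v_2,v_3$. These are independent random variables, each with mean $\|\partial_xq_k\|_{L^1}\le a_k$. By the quoted result, the conditional Fisher information of the first coordinate of the sum has mean at most $\frac32a_k^2$. Fisher information is convex under mixtures, so $\psi=\sqrt{q_k*q_k*q_k}$ satisfies $4\mathcal E_\psi(x)\le\frac32a_k^2$.

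This holds for all $x\in\mathcal X$, and $r(\psi^2)\le3r(q_k)$. Apply Lemma 6(2) and let $k\to\infty$:

$$\sqrt\Lambda\le11\cdot6\,r(p)\cdot\sqrt6\,\varepsilon\le162\,r(p)\,\varepsilon .\qquad∎$$

## References

[1] E. Moroshko and K. Crammer. A last-step regression algorithm for non-stationary online learning. AISTATS, 2013. arXiv:1303.3754.

[2] M. Herbster and M. K. Warmuth. Tracking the best linear predictor. JMLR, 2001.

[3] Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li and Z. Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

[4] V. Vovk. Competitive on-line statistics. International Statistical Review, 2001.

[5] J. Forster. On relative loss bounds in generalized linear regression. FCT, 1999.

[6] E. Takimoto and M. K. Warmuth. The last-step minimax algorithm. ALT, 2000.

[7] K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.

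[8] W. M. Koolen, A. Malek, P. L. Bartlett and Y. Abbasi-Yadkori. Minimax time series prediction. NIPS, 2015.

[9] D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. NeurIPS, 2019.

[10] D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.

[11] Y.-J. Zhang, P. Zhao and M. Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. ICML, 2025.

[12] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

[13] A. Jacobsen and A. Cutkosky. Online linear regression in dynamic environments via discounting. ICML, 2024.

[14] M. Sellke. Chasing convex bodies optimally. SODA, 2020.

[15] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.

[16] J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. COLT, 2014.

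[17] A. Rakhlin and K. Sridharan. Online non-parametric regression. COLT, 2014.

[18] J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. Journal of Functional Analysis, 1993.

[19] P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. Annals of Statistics, 1981.

[20] A. Naor. Extension, separation and isomorphic reverse isoperimetry. Memoirs of the European Mathematical Society, 2024.

[21] S. G. Bobkov, G. P. Chistyakov and F. Götze. Fisher information and the central limit theorem. Probability Theory and Related Fields, 2014.
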